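\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\dd}{\,\mathrm{d}}

\title{The harmonic oscillator determines the sample size needed\\ to test multivariate normality in high dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many observations are needed to test normality of a $d$-variate distribution when $d$ is large. The alternatives are subject to two conditions. Their energy with respect to the harmonic oscillator, an affine invariant form of Fisher information, is at most $E$. Their negentropy is at least $D$, and remains so when a fraction $\rho$ of the mass is moved. For fixed $0<D<E$ and each sufficiently small $\rho>0$, the minimax sample size has the exact order $d^{\lceil E/D\rceil-1}$. It is attained by an affine invariant statistic of Kolmogorov--Smirnov type. We also find the exact order for neighborhood-of-model validation, and finite-sample confidence intervals for the distance from normality. The main tool is a dimension-free sharpening of the logarithmic Sobolev inequality: for this trimmed negentropy and bounded energy, its constant improves by the optimal factor $k+1$ if the distribution looks normal on the level sets of all polynomials of degree $k$. The constants in the sample size bounds are not explicit, and no claim of computational efficiency is made.
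\end{abstract}

\section{Introduction}\label{sec:intro}

Much of multivariate analysis rests on the normal model, and many affine invariant tests are available for checking it. They use the empirical characteristic function \cite{BH88,HW97}, measures of skewness and kurtosis \cite{Mar70,MRS93}, or one-dimensional projections \cite{MA73}; see \cite{EH20,Hen02} for surveys. D\"orr, Ebner and Henze \cite{DEH} derived a test from the fact that the standard normal characteristic function is the ground state of the harmonic oscillator. Following \cite{BEH17}, they also gave a confidence interval for a distance from normality, with the aim of validating the model. Their limit theorems concern a fixed dimension and a single alternative or contiguous sequence of alternatives. They do not say which departures from normality can be detected with $n$ observations of $d$ variables, or how closely the model can be validated. We show that the operator behind their test answers both questions, with a sharp constant.

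Let $X_1,\ldots,X_n$ be independent random vectors in $\R^d$ with common law $P$. We write $\mathcal N_d$ for the class of nondegenerate normal laws, $\gamma=\gamma_d$ for $\mathrm N_d(0,\mathrm I_d)$, $\KL$ for the Kullback--Leibler divergence and $\TV$ for the total variation distance, with values in $[0,1]$. The classical affine invariant distance from normality is the \emph{negentropy}
\[
D(P)=\inf_{N\in\mathcal N_d}\KL(P\|N),
\]
see \cite{Hub85}. It can be produced by mass that is too small ever to be sampled (Remark~\ref{rem:trim}). We therefore use the \emph{trimmed negentropy}
\[
D_\rho(P)=\inf\{D(Q):\TV(P,Q)\le\rho\},\qquad 0<\rho<1 .
\]

The harmonic oscillator is the operator $\mathsf H=-\Delta+\|x\|^2-d$. In \cite{DEH} it acts on the characteristic function. We let it act on the square root of the density $f$ of $P$, and consider the quadratic form
\begin{equation}\label{form}
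\langle\sqrt f,\mathsf H\sqrt f\rangle=\int\big\|\nabla\sqrt f+x\sqrt f\big\|^2\dd x=\tfrac14\operatorname{tr}\mathcal I+\E\|X_1\|^2-d ,
\end{equation}
where $\mathcal I=4\int\nabla\sqrt f\,(\nabla\sqrt f)^\top\dd x$ is the Fisher information matrix. The \emph{energy} $\En(P)$ is the minimum of \eqref{form} over all full rank affine images of $P$. It is $\infty$ unless $P$ has a density with $\sqrt f\in W^{1,2}(\R^d)$ and a finite covariance matrix $\Sigma$. Minimizing the right-hand side of \eqref{form} gives
\[
\En(P)=\sum_{j=1}^d\big(\sqrt{\iota_j}-1\big),
\]
where $\iota_1,\ldots,\iota_d\ge1$ are the eigenvalues of $\Sigma\mathcal I$. Thus $\En(P)$ measures the total efficiency that the sample mean loses in the location model generated by $P$. It vanishes exactly on $\mathcal N_d$, which corresponds to Theorem~1.1 of \cite{DEH}. A change of variables shows that
\begin{equation}\label{dirichlet}
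\En(P)=\min\Big\{2\int\|\nabla u\|^2\dd\gamma:\ u\ge0,\ u^2\gamma\text{ is a full rank affine image of }P\Big\}.
\end{equation}
The logarithmic Sobolev inequality \cite{Gro75}, $\int u^2\log u^2\dd\gamma\le2\int\|\nabla u\|^2\dd\gamma$ for $\int u^2\dd\gamma=1$, therefore reads
\begin{equation}\label{lsi}
D(P)\le\En(P).
\end{equation}

For $0\le D_0<D_1<E$ we consider the problem of testing
\begin{equation}\label{problem}
H_0:\ D_\rho(P)\le D_0\qquad\text{against}\qquad H_1:\ D_\rho(P)\ge D_1,\quad\En(P)\le E .
\end{equation}
If $D_0=0$, this is a test of normality that tolerates a small contamination. If $D_0>0$, it is the problem of validating a neighborhood of the model. No shape, structure or tail behavior is imposed on $P$ beyond what \eqref{problem} implies. The following theorem is our main result.

\begin{theorem}\label{thm:main}
Let $0\le D_0<D_1<E$, and put
\begin{equation}\label{defk}
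k=\left\lceil\frac{E-D_0}{D_1-D_0}\right\rceil-1 .
\end{equation}
\begin{enumerate}
\item[a)] For each $\rho\in(0,1)$ there is a constant $C=C(k,E,\rho)$ with the following property. If $d\ge1$, $\alpha\in(0,1)$ and $n\ge C\,(d^k+\log(1/\alpha))$, there is an affine invariant test for \eqref{problem} whose error probabilities are at most $\alpha$, uniformly over $H_0$ and $H_1$.
\item[b)] There are positive constants $\rho_0,d_0,C$, depending only on $D_0,D_1,E$, such that for $0<\rho\le\rho_0$, $d\ge d_0$ and all $n$, the two maximal error probabilities of any test for \eqref{problem} add up to at least
\[
1-C\sqrt{n/d^k}.
\]
This remains true if $H_0$ is replaced by a suitable single law $P_0$ with $D(P_0)\le D_0$ and $\En(P_0)\le E$. If $D_0=0$, then $P_0=\gamma$.
\end{enumerate}
\end{theorem}

The minimax sample size thus has the order $d^k$. For the hypothesis of normality itself the exponent is $\lceil E/D_1\rceil-1$. It is governed by the ratio of the two sides of \eqref{lsi}, and it jumps at the integers, which number the energy levels of the oscillator. Put differently, if $d^k\ll n\ll d^{k+1}$, the detection boundary for small $\rho$ lies exactly at negentropy $E/(k+1)$ (Corollary~\ref{cor:boundary}).

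Minimax testing of fit goes back to Ingster, see \cite{IS03}. For H\"older classes, the rates deteriorate with $d$ in the manner known as the curse of dimensionality \cite{APS18,BW19}. The closest high-dimensional result that we know is due to De, Li, Nadimpalli and Servedio \cite{DLNS24}. They show that $O(d^{k/2})$ observations detect the truncation of a known hypercontractive product law by a polynomial inequality of degree $k$. There the degree is an assumption. Here it emerges from a single first-order regularity bound, and the mean and covariance matrix are unknown. Moreover, the usual square root is missing from Theorem~\ref{thm:main}, even for the simple hypothesis $P=\gamma$. Such a loss is known in robust testing \cite{DKS17}. Testing Gaussianity of quantum states is studied in \cite{BCWW26,GWM25}; the measurements allowed there make it a different problem. We know of no earlier determination of the minimax sample size for testing normality over a Fisher information class in growing dimension.

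Section~\ref{sec:limit} describes the limit of the oscillator as $d\to\infty$. Section~\ref{sec:lsi} states the sharpened logarithmic Sobolev inequality. In Section~\ref{sec:test} we construct the test and the confidence interval and prove part a) of Theorem~\ref{thm:main}, and Section~\ref{sec:lower} proves part b). Section~\ref{sec:concl} discusses the scope of the results. The longer proofs are collected in Appendix~\ref{app}.

\section{A basic limit theorem for the oscillator}\label{sec:limit}

After division by the ground state and a change of scale, $\mathsf H/2$ becomes the operator $\mathsf L=-\Delta+x^\top\nabla$ on $L^2(\gamma)$. Its eigenspace $W_j$ for the eigenvalue $j\in\{0,1,\ldots\}$ is spanned by the Hermite polynomials of total degree $j$, and $\langle u,\mathsf Lu\rangle=\int\|\nabla u\|^2\dd\gamma$. In a fixed dimension, every element of $W_j$ is a polynomial in the elements of $W_1$. As $d\to\infty$, new independent normal variables appear on each level $j$; for $j=2$, an example is $(\|x\|^2-d)/\sqrt{2d}$. The next theorem says that these variables generate all functions of bounded energy.

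Fix any sequence of dimensions $(d_\nu)_{\nu\ge1}$ and a free ultrafilter $\mathcal U$ on the positive integers. All limits in $\nu$ are taken along $\mathcal U$, and statements about $\nu$ are meant to hold on some member of $\mathcal U$. In particular, bounded real sequences and tight sequences of laws on $\R^r$ converge. Let $\HH$ be the space of norm-bounded sequences $(Y_\nu)$ with $Y_\nu\in L^2(\gamma_{d_\nu})$, equipped with the scalar product $\lim\int Y_\nu Y'_\nu\dd\gamma$ and taken modulo null sequences. This is a Hilbert space, see \cite{Hei80}. The sequences with $Y_\nu\in W_j$ form mutually orthogonal closed subspaces $\HH_j$, and the projection onto $\HH_j$ acts termwise.

\begin{theorem}\label{thm:limit}
There are a set $J$, integers $j_i\ge1$ and sequences $G_{i,\nu}\in W_{j_i}$, $i\in J$, with the following properties. Let $(\xi_i)_{i\in J}$ be the coordinates of $\R^J$, made independent standard normal by the measure $\PP$. For finite $F\subset J$ put $\xi_F=(\xi_i)_{i\in F}$ and $G_{F,\nu}=(G_{i,\nu})_{i\in F}$.
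\begin{enumerate}
\item[a)] The map $p(\xi_F)\mapsto(p(G_{F,\nu}))_\nu$, defined for polynomials $p$, extends to an isometry from $L^2(\PP)$ onto the closed linear span of $\HH_0,\HH_1,\ldots$ We say that a sequence in this span \emph{represents} its preimage.
\item[b)] If $(Y^1_\nu),\ldots,(Y^r_\nu)$ represent $Y^1,\ldots,Y^r$, then the law of $(Y^1_\nu,\ldots,Y^r_\nu)$ under $\gamma$ converges weakly to that of $(Y^1,\ldots,Y^r)$.
\item[c)] If $\int u_\nu^2\dd\gamma=1$ and $2\int\|\nabla u_\nu\|^2\dd\gamma\le E$, then $(u_\nu)$ represents some $U\in L^2(\PP)$, and
\begin{equation}\label{weighted}
2\sum_{i\in J}j_i\,\E(\partial_iU)^2\le E .
\end{equation}
\end{enumerate}
\end{theorem}

The proof is given in Appendix~\ref{app}.

\begin{remark}
The decomposition of a Gaussian polynomial into nearly normal ones is not new. It is due to Kane \cite{Kan17} and to De and Servedio \cite{DS14}, and Herry, Malicet and Poly \cite{HMP24} use it to describe the limit laws of polynomials. The link between normality and an almost constant gradient norm is from \cite{NO08}. We include a short proof because we need the weights $j_i$ in \eqref{weighted}: a variable born on level $j$ is $j$ times as expensive in energy as a linear one.
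\end{remark}

\section{A sharpened logarithmic Sobolev inequality}\label{sec:lsi}

For laws $P,Q$ on $\R^d$ and $k\ge1$, put
\[
\|P-Q\|_k=\sup\big\{|P(q\le0)-Q(q\le0)|:\ q\text{ a polynomial of degree at most }k\big\}.
\]
This distance does not change if the same full rank affine map is applied to $P$ and $Q$.

\begin{theorem}\label{thm:lsi}
For each integer $k\ge1$, each $E>0$ and each $\rho\in(0,1)$ there is a number $\delta=\delta(k,E,\rho)>0$, not depending on the dimension, such that any two laws $P,P'$ on $\R^d$ with $\En(P)\le E$ and $\|P-P'\|_k\le\delta$ satisfy
\begin{equation}\label{sharp}
D_\rho(P)<\frac{E+k\,D_\rho(P')}{k+1}.
\end{equation}
\end{theorem}

The proof is given in Appendix~\ref{app}. Its idea is that $\|\cdot\|_k$ determines the joint law of the limit variables $\xi_i$ with $j_i\le k$. Any remaining negentropy must be carried by the other variables, and by \eqref{weighted} each unit of it costs at least $k+1$ units of energy.

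\begin{remark}
If $P'$ is normal, \eqref{sharp} becomes $D_\rho(P)<E/(k+1)$, to be compared with \eqref{lsi}. Known improvements of the logarithmic Sobolev inequality use second moment conditions \cite{BGRS14,ELS20} or a Poincar\'e inequality for $P$ \cite{FIL16}. No finite number of moment conditions can replace the hypothesis on $\|\cdot\|_k$, see Remark~\ref{rem:moments}.

As $\rho\to0$, the bound \eqref{sharp} is optimal. Indeed, let $0\le D_0<D_1<(E+kD_0)/(k+1)$, so that the exponent in \eqref{defk} is at least $k+1$, and let $\rho$ be small. Then the two hypotheses in \eqref{problem} come arbitrarily close in $\|\cdot\|_k$ as $d$ varies. Otherwise the test of the next section would separate them with $O(d^k)$ observations, in contradiction to Theorem~\ref{thm:main}~b).
\end{remark}

\section{Uniform consistency and validation}\label{sec:test}

Let $\widehat P_n$ be the empirical distribution. The sets $\{q\le0\}$ with $\deg q\le k$ form a Vapnik--Chervonenkis class of dimension at most $\binom{d+k}{k}\le(2d)^k$. The standard bound for the expected supremum over such a class \cite[Sections 2.6 and 2.14]{VW96} and the bounded differences inequality yield a universal constant $c_0$ such that, for every $P$,
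\begin{equation}\label{vc}
\|\widehat P_n-P\|_k\le r_n:=c_0\sqrt{\frac{(2d)^k}{n}}+\sqrt{\frac{\log(1/\alpha)}{2n}}\qquad\text{with probability at least }1-\alpha .
\end{equation}
For an affine invariant class $\mathcal P$ of laws, we use the affine invariant statistic
\[
K_{n,k}(\mathcal P)=\inf_{Q\in\mathcal P}\|\widehat P_n-Q\|_k .
\]
For $k=1$, it is based on the half-space distance of \cite{BM86}. The supremum in $\|\cdot\|_k$ may be restricted to polynomials with rational coefficients, and the classes used below are analytic sets of laws. Hence our statistics are universally measurable.

\begin{proof}[Proof of Theorem \ref{thm:main} a)]
Let $\mathcal P_0=\{Q:D_\rho(Q)\le D_0\}$, and reject $H_0$ if $K_{n,k}(\mathcal P_0)>r_n$. By \eqref{vc}, the level is at most $\alpha$. Definition \eqref{defk} gives $k\ge1$ and $(E+kD_0)/(k+1)\le D_1$. If $P$ satisfies $H_1$, Theorem~\ref{thm:lsi} thus shows that $\|P-Q\|_k>\delta$ for each $Q\in\mathcal P_0$. On the event in \eqref{vc} we then have $K_{n,k}(\mathcal P_0)\ge\delta-r_n$. This exceeds $r_n$ if $n\ge C(d^k+\log(1/\alpha))$ with a suitable $C=C(k,E,\rho)$.
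\end{proof}

To test $P\in\mathcal N_d$, one can use $K_{n,k}(\mathcal N_d)$. This statistic has the same law under all members of $\mathcal N_d$, and it involves neither $E$ nor $\rho$. Its only tuning parameter $k$ can be read off from $n$ and $d$.

\begin{corollary}\label{cor:boundary}
Fix $k\ge1$, $E>0$ and $\alpha\in(0,1)$. Let $d\to\infty$ with $n/d^k\to\infty$ and $n/d^{k+1}\to0$.
\begin{enumerate}
\item[a)] For each $\rho\in(0,1)$, the level-$\alpha$ test that rejects normality if $K_{n,k}(\mathcal N_d)>r_n$ has power tending to one, uniformly over $\{P:\En(P)\le E,\ D_\rho(P)\ge E/(k+1)\}$.
\item[b)] If $0<D_1<E/(k+1)$ and $\rho$ is sufficiently small, the minimal power of any level-$\alpha$ test of normality over $\{P:\En(P)\le E,\ D_\rho(P)\ge D_1\}$ is at most $\alpha+o(1)$.
\end{enumerate}
\end{corollary}

\begin{proof}
In a), Theorem~\ref{thm:lsi} gives $K_{n,k}(\mathcal N_d)\ge\delta-\|\widehat P_n-P\|_k$. Both $r_n$ and the last term tend to zero, the latter in probability and uniformly in $P$. Part b) is Theorem~\ref{thm:main}~b) with $D_0=0$, since the exponent is then at least $k+1$.
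\end{proof}

\begin{remark}
The result carries over to total variation as an upper bound. If $P$ has distance at least $\varepsilon>\rho$ from $\mathcal N_d$, Pinsker's inequality gives $D_\rho(P)\ge2(\varepsilon-\rho)^2$. Hence $O(d^k)$ observations, with $k=\max\{1,\lfloor E/(2\varepsilon^2)\rfloor\}$, suffice to detect all such $P$ with $\En(P)\le E$.
\end{remark}

We now turn to confidence intervals. Following Donoho's construction of one-sided bounds \cite{Don88}, put
\[
L_{n,k}=\inf\big\{D_\rho(Q):\|\widehat P_n-Q\|_k\le r_n\big\}.
\]
By \eqref{vc}, this is a lower confidence bound for $D_\rho(P)$ under every $P$. Theorem~\ref{thm:lsi} supplies the upper bound that validation requires.

\begin{corollary}\label{cor:ci}
Fix $k\ge1$, $E>0$ and $\rho\in(0,1)$. If $n\ge C(k,E,\rho)\,(d^k+\log(1/\alpha))$, the interval
\[
\Big[L_{n,k},\ \frac{E+kL_{n,k}}{k+1}\Big]
\]
covers $D_\rho(P)$ with probability at least $1-\alpha$ for every $P$ with $\En(P)\le E$. Its length is at most $E/(k+1)$.

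Conversely, let $0<D_1<E/(k+1)$, let $\rho$ be sufficiently small, and let $d\to\infty$ with $n=o(d^{k+1})$. Then every interval with this coverage property has, under $\gamma$, length at least $D_1$ with probability at least $1-2\alpha-o(1)$.
\end{corollary}

\begin{proof}
If $2r_n\le\delta$ and the event in \eqref{vc} occurs, then $L_{n,k}\le D_\rho(P)$, and \eqref{sharp} holds for each $P'$ with $\|\widehat P_n-P'\|_k\le r_n$. Take the infimum over $P'$. For the converse, apply Theorem~\ref{thm:main}~b) to the test that rejects $\gamma$ if the interval meets $[D_1,\infty)$. Under $\gamma$, this happens with probability at least $1-\alpha-o(1)$, and the interval contains $0$ with probability at least $1-\alpha$.
\end{proof}

\section{Least favorable alternatives}\label{sec:lower}

The alternatives are built from a univariate law that almost attains equality in \eqref{lsi} but has the same low moments as the normal law. That widely separated mixtures are almost extremal for \eqref{lsi} is observed in \cite{ELS20}.

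\begin{lemma}\label{lem:w}
For each $\eta\in(0,1]$ and each integer $l\ge2$ there is an even function $w\ge1/2$, with $w-1$ smooth and compactly supported, such that $w\gamma_1$ is a probability measure with the same first $l$ moments as $\gamma_1$, and such that
\[
\kappa:=\int w\log w\dd\gamma_1,\qquad\omega:=\frac12\int\frac{(w')^2}{w}\dd\gamma_1
\]
satisfy $0<\kappa\le\eta$ and $\omega\le(1+\eta)\kappa$.
\end{lemma}

The next step is to apply $w$ to a random function that behaves like a normal variable of level $k$. This keeps the entropy and multiplies the energy by $k$. Since $w$ is even, the resulting density has no first-order trace of that function, and this is why the exponent is $k$ and not $k/2$.

\begin{prop}\label{prop:random}
Let $k\ge1$, and let $\eta,w,\kappa,\omega$ be as in Lemma~\ref{lem:w}. There is a constant $C=C(k,\eta,w)$ such that, for each sufficiently large $m$, there is a random probability density $h$ with respect to $\gamma_{km}$ with the following properties.
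\begin{enumerate}
\item[a)] Each realization is even and satisfies $1/C\le h\le C$ and $2\int\|\nabla\sqrt h\|^2\dd\gamma\le(1+\eta)k\omega$. As $m\to\infty$, uniformly over realizations, $\int h\log h\dd\gamma\to\kappa$ and the Frobenius norm of $\int xx^\top h\dd\gamma-\mathrm I_{km}$ tends to $0$.
\item[b)] If $h'$ is an independent copy of $h$ and $n\le m^k/C$, then $\E\big(\int hh'\dd\gamma\big)^n\le\exp(Cn/m^k)$.
\end{enumerate}
\end{prop}

For such densities, trimming has little effect.

\begin{lemma}\label{lem:trim}
For each $M\ge1$ there is a constant $C$, not depending on $d$, such that $D_\rho(P)\ge D(P)-C\sqrt\rho$ whenever $\rho\le1/2$ and $1/M\le\mathrm dP/\mathrm d\gamma\le M$.
\end{lemma}

These three statements are proved in Appendix~\ref{app}.

\begin{proof}[Proof of Theorem \ref{thm:main} b)]
By \eqref{defk}, $D_0+k(D_1-D_0)<E$. Choose $\eta\in(0,1]$ such that
\[
(1+\eta)^2\big(D_0+k(D_1-D_0+3\eta)\big)\le E,
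\]
and take $w$ from Lemma~\ref{lem:w} with $l=2$. Put $M_0=\lfloor D_0/\kappa\rfloor$ and $M_1=\lceil D_1/\kappa\rceil+1-M_0$. Then
\[
M_0\kappa\le D_0,\qquad(M_0+M_1)\kappa\ge D_1+\kappa,\qquad M_1\kappa\le D_1-D_0+3\eta .
\]
With $m=\lfloor(d-M_0)/(kM_1)\rfloor$ and independent copies $h_1,\ldots,h_{M_1}$ of $h$, let
\[
P_0=(w\gamma_1)^{\otimes M_0}\otimes\gamma_{d-M_0},\qquad
P=(w\gamma_1)^{\otimes M_0}\otimes\bigotimes_{a=1}^{M_1}(h_a\gamma_{km})\otimes\gamma_{d-M_0-kmM_1}.
\]
Clearly $D(P_0)\le M_0\kappa\le D_0$. The integral in \eqref{dirichlet} is additive over products, so both $\En(P_0)$ and $\En(P)$ are at most $M_0\omega+M_1(1+\eta)k\omega\le E$.

If $N_P$ is the normal law with the mean and covariance matrix of $P$, then $D(P)=\KL(P\|\gamma)-\KL(N_P\|\gamma)$. Proposition~\ref{prop:random}~a) thus gives $D(P)=(M_0+M_1)\kappa+o(1)\ge D_1+\kappa/2$ for large $d$. The density of $P$ with respect to $\gamma$ lies between two positive constants that do not depend on $d$. By Lemma~\ref{lem:trim}, there is a $\rho_0>0$ such that every realization of $P$ satisfies $H_1$ if $\rho\le\rho_0$.

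Let $\overline P$ be the average of $P^{\otimes n}$ over the realizations. For $n\le m^k/C$,
\[
1+\chi^2\big(\overline P\,\big\|\,P_0^{\otimes n}\big)=\Big(\E\Big(\int hh'\dd\gamma\Big)^n\Big)^{M_1}\le\exp\big(CM_1n/m^k\big).
\]
The sum of the maximal error probabilities is at least $1-\TV(\overline P,P_0^{\otimes n})\ge1-\frac12\sqrt{\chi^2}$. Since $m$ is of the order $d$, the assertion follows for $n\le m^k/C$. For larger $n$ it becomes trivial after the constant is enlarged.
\end{proof}

\begin{remark}\label{rem:moments}
Let $D_1<E\le2D_1$, so that $O(d)$ observations suffice to test normality. For any $l$, Lemmas~\ref{lem:w} and \ref{lem:trim} provide a law $(w\gamma_1)^{\otimes M}\otimes\gamma_{d-M}$ which satisfies $H_1$ for small $\rho$ and large $d$, but has the same moments as $\gamma$ up to order $l$. In particular, the population versions of the skewness and kurtosis that arise in \cite{DEH} as limits in the tuning parameter take their normal values.
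\end{remark}

\begin{remark}\label{rem:trim}
Trimming cannot be omitted, for the reason found by Bahadur and Savage \cite{BS56}. Let $P_s=(1-s)\mathrm N(0,1)+s\mathrm N(cs^{-1/2},1)$. Its Fisher information is at most $1$, so $\En(P_s)\le\sqrt{1+c^2}-1$. As $s\to0$ we have $D(P_s)\to\frac12\log(1+c^2)$, although $\TV(P_s,\gamma_1)\le s$. Hence, with $\rho=0$ and $D_1<\log(1+E)$, no sample size suffices even for $d=1$.
\end{remark}

\section{Concluding remarks}\label{sec:concl}

We have kept $E$, $D_0$, $D_1$ and $\rho$ fixed as $d$ grows. This covers, for example, any law whose nonnormal part is a fixed distribution of finite energy in an unknown subspace, and also the nonlinear alternatives of Section~\ref{sec:lower}. It does not cover $d$ independent copies of a fixed nonnormal law, whose energy grows linearly in $d$.

The number $\delta(k,E,\rho)$ comes from a compactness argument, and so the constant in Theorem~\ref{thm:main}~a) is not explicit. The level of the tests and the validity of the lower bound $L_{n,k}$ do not depend on it. A quantitative form of Theorem~\ref{thm:lsi} would show how fast $E$ may grow with $d$.

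Finally, our results concern the number of observations only. We know of no efficient way to compute $K_{n,k}$. In view of Remark~\ref{rem:moments} and the lower bounds for moment-matching alternatives in \cite{DKS17}, we suspect that tests running in polynomial time need more observations.

\appendix
\section{Proofs and auxiliary results}\label{app}

We use the following standard facts. On polynomials of bounded degree, all norms $L^p(\gamma)$ with $2\le p<\infty$ are equivalent, with constants that do not depend on $d$ (hypercontractivity, see \cite[Chapter~2]{NP12}). Both $\KL$ and $\TV$ decrease under measurable maps, and they are jointly lower semicontinuous under weak convergence on $\R^r$. For bounded $\phi$ and any event $A$,
\begin{equation}\label{dv}
\int\phi\dd Q-\log\int e^\phi\dd N\le\KL(Q\|N),\qquad Q(A)\log\frac1{N(A)}\le\KL(Q\|N)+\log2 .
\end{equation}
In particular, laws whose divergences from the members of a tight sequence are bounded form a tight sequence. The letter $C$ denotes constants whose value may change.

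\begin{lemma}\label{lem:overlap}
Let $L<\infty$ and $\theta<1$. Suppose that $N=e^\ell\gamma\in\mathcal N_d$, and that there are laws $P,Q$ with $\KL(P\|\gamma)\le L$, $\KL(Q\|N)\le L$ and $\|P-Q\|_2\le\theta$. Then $\|\ell\|_{L^2(\gamma)}+\KL(N\|\gamma)\le C(L,\theta)$.
\end{lemma}

\begin{proof}
Put $A=\{\ell\le0\}$ and $t=N(A)+\gamma(A^c)=\int\min(1,e^\ell)\dd\gamma$. Since $\ell$ is quadratic, $Q(A)+P(A^c)\ge1-\theta$. By \eqref{dv}, $(1-\theta)\log(1/t)\le2(L+\log2)$, so $t$ is bounded away from zero. After a rotation, $N=\bigotimes_i\mathrm N(m_i,\sigma_i^2)$, and
\[
t\le\int e^{\ell/2}\dd\gamma=\prod_{i=1}^d\Big(\frac{2\sigma_i}{1+\sigma_i^2}\Big)^{1/2}\exp\Big(-\frac{m_i^2}{4(1+\sigma_i^2)}\Big).
\]
Hence $1/C\le\sigma_i\le C$, and the numbers $b_i=(\sigma_i-1)^2+m_i^2$ have sum at most $C$. Now $\ell=\sum_i\ell_i(x_i)$. The mean and variance of $\ell_i$ under $\gamma$, and its mean under $N$, are $O(b_i)$. The assertion follows.
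\end{proof}

\subsection*{Proof of Theorem \ref{thm:limit}}

Each element of $W_j$ is a multiple integral $I_j(T)$, where $T$ is a symmetric tensor of order $j$ and $\|I_j(T)\|^2=j!\,\|T\|^2$. Call an element of $\HH_j$, $j\ge1$, \emph{primitive} if it is orthogonal to all products $(Y_\nu Y'_\nu)$ of bounded sequences $Y_\nu\in W_r$ and $Y'_\nu\in W_{j-r}$, for $1\le r<j$. For each $j$ choose an orthonormal basis of the primitive elements of $\HH_j$. Let $(G_{i,\nu})$, $i\in J$, be all these basis elements, and let $j_i$ be their levels.

The product formula \cite[Chapter~2]{NP12} gives $\int I_j(T)I_r(T_1)I_{j-r}(T_2)\dd\gamma=j!\,\langle T,T_1\otimes T_2\rangle$. Suppose that $(I_j(T_\nu))$ is primitive, and regard $T_\nu$ as a $d_\nu^r\times d_\nu^{j-r}$ matrix, where $1\le r<j$. Taking its leading singular vectors for $T_1$ and $T_2$, we see that its operator norm tends to $0$. Hence the contraction $T_\nu\otimes_rT'_\nu$ of $r$ indices, which is a matrix product, tends to $0$ for every bounded sequence of tensors $T'_\nu$. The product formula also gives
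\[
\nabla I_j(T)^\top\nabla I_{j'}(T')=jj'\sum_{r=1}^{\min(j,j')}(r-1)!\binom{j-1}{r-1}\binom{j'-1}{r-1}I_{j+j'-2r}(T\mathbin{\widetilde\otimes_r}T'),
\]
where the tilde denotes symmetrization. For two primitive sequences, only a term with $r=j=j'$ can survive, and it is the constant $j\int I_j(T)I_j(T')\dd\gamma$. Therefore
\begin{equation}\label{carre}
\nabla G_{i,\nu}^\top\nabla G_{i',\nu}\to j_i\,\mathbf 1\{i=i'\}\quad\text{in }L^2(\gamma),\text{ and hence in }L^4(\gamma).
\end{equation}

For a polynomial $p$ we have, omitting the index $\nu$,
\[
\mathsf L\,p(G_F)=\sum_{i\in F}j_iG_i\,\partial_ip(G_F)-\sum_{i,i'\in F}\partial_i\partial_{i'}p(G_F)\,\nabla G_i^\top\nabla G_{i'} .
\]
Let $p_a(x)=\prod_{i\in F}\mathrm{He}_{a_i}(x_i)$ be a product of Hermite polynomials, and call $|a|=\sum_ia_ij_i$ its weight. By \eqref{carre} and Hermite's differential equation, $(\mathsf L-|a|)\,p_a(G_{F,\nu})\to0$ in $L^2(\gamma)$. As the spectrum of $\mathsf L$ consists of integers,
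\begin{equation}\label{grading}
(p_a(G_{F,\nu}))_\nu\in\HH_{|a|}.
\end{equation}
In particular, $\int p_a(G_{F,\nu})\dd\gamma\to0$ for $a\ne0$. So all moments of $G_{F,\nu}$ converge to those of $\xi_F$. It follows that $G_{F,\nu}$ converges in law to $\xi_F$, and that the map in a) is an isometry.

Let $\mathbb K$ be the range of its extension to $L^2(\PP)$. By \eqref{grading}, $\mathbb K$ is invariant under the projection onto each $\HH_j$. Moreover, $\mathbb K\cap\HH_j$ is the closed span of the sequences \eqref{grading} of weight $j$, which consist of polynomials of degree at most $j$. We show $\HH_j\subset\mathbb K$ by induction, the case $j=0$ being trivial. Let $Y\in\HH_r$ and $Y'\in\HH_{j-r}$, where $1\le r<j$. By the induction hypothesis, both are limits of polynomials in the $G_i$ of weight at most $j$. By hypercontractivity, multiplication is continuous on sequences of degree at most $j$. Thus $YY'$ lies in $\mathbb K$, and so does its projection onto $\HH_j$. The orthogonal complement in $\HH_j$ of these projections consists of the primitive elements, which also lie in $\mathbb K$. This proves a).

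Part b) holds if $Y^1,\ldots,Y^r$ are polynomials. It extends to the general case by approximation in $L^2$ and a), using bounded Lipschitz test functions.

As for c), let $\Pi_j$ be the projection onto $W_j$. We have $2\sum_jj\|\Pi_ju_\nu\|^2\le E$, so $\sum_{j>r}\|\Pi_ju_\nu\|^2\le E/(2r)$. Hence $(u_\nu)$ represents some $U=\sum_ac_ap_a/\|p_a\|$. By \eqref{grading},
\[
\sum_ij_i\,\E(\partial_iU)^2=\sum_a|a|c_a^2=\sum_jj\lim\|\Pi_ju_\nu\|^2\le E/2 .\tag*{$\square$}
\]

\subsection*{Proof of Theorem \ref{thm:lsi}}

Suppose that the assertion is false. Then there are laws $P_\nu,P'_\nu$ on $\R^{d_\nu}$ with $\En(P_\nu)\le E$, $\|P_\nu-P'_\nu\|_k\le1/\nu$ and $(k+1)D_\rho(P_\nu)\ge E+kD_\rho(P'_\nu)$. By \eqref{lsi}, both $D_\rho(P_\nu)$ and $D_\rho(P'_\nu)$ are at most $E$. Their limits $D^*$ and $D'$ satisfy
\begin{equation}\label{contra}
(k+1)D^*\ge E+kD'>0 .
\end{equation}
By affine invariance and \eqref{dirichlet}, we may assume that $P_\nu=u_\nu^2\gamma$, where $u_\nu\ge0$ and $2\int\|\nabla u_\nu\|^2\dd\gamma\le E$. Then $\KL(P_\nu\|\gamma)\le E$, and so the $u_\nu^2$ are uniformly integrable.

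\medskip
\noindent\emph{Step 1: The limit density.}
By Theorem~\ref{thm:limit}, $(u_\nu)$ represents some $U\ge0$ with $\E U^2=1$. Put
\[
A=2\sum_{i\in J}\E(\partial_iU)^2,\qquad B=2\sum_{i:\,j_i>k}\E(\partial_iU)^2 .
\]
From \eqref{weighted} we obtain
\begin{equation}\label{AB}
A+kB\le E .
\end{equation}
The function $U$ depends on countably many coordinates, and the logarithmic Sobolev inequality holds on countable products \cite{Gro75}. Hence $\E[U^2\log U^2]\le A$. Given $\eta>0$, choose a finite nonempty set $F\subset\{i:j_i\le k\}$ with $2\sum_{i\notin F}\E(\partial_iU)^2\le B+\eta$. Applying the inequality with $\xi_F$ held fixed, and integrating, we get
\begin{equation}\label{cond}
\E\Big[U^2\log\frac{U^2}{\E[U^2\mid\xi_F]}\Big]\le B+\eta .
\end{equation}

\medskip
\noindent\emph{Step 2: Return to finite dimensions.}
Call a sequence $(\ell_\nu)$ \emph{admissible} if each $N_\nu=e^{\ell_\nu}\gamma$ is a nondegenerate normal law and $\|\ell_\nu\|_{L^2(\gamma)}+\KL(N_\nu\|\gamma)$ is bounded. Being a bounded sequence of quadratic polynomials, it represents some $\Lambda$. The $e^{\ell_\nu}$ are uniformly integrable, so $\E e^\Lambda=1$. We claim that, for each probability density $q$ with respect to $\PP$,
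\begin{equation}\label{transfer}
\TV(q\PP,U^2\PP)\le\rho\quad\Longrightarrow\quad D^*\le\KL(q\PP\,\|\,e^\Lambda\PP).
\end{equation}
We may assume that the divergence is finite. Each of the following three modifications of $q$ increases it by an arbitrarily small amount at most.

First, mix $q\PP$ with a small multiple of $U^2\PP$ conditioned on $\{U\le K,|\Lambda|\le K\}$, for a large $K$. This makes the distance strictly smaller than $\rho$, and the divergence is controlled by convexity. Second, condition on $\{q\le K',|\Lambda|\le K'\}$ for a large $K'$. This makes $q$ bounded, and the divergence is controlled by dominated convergence. Third, on uniformly bounded densities, both $\E[q\log q-q\Lambda]$ and $\E|q-U^2|$ are continuous in $L^2$. We may therefore take $q=\phi(\xi_{F'})$, with $F'$ finite and $\phi\ge0$ bounded and continuous.

Now let $Q_\nu$ be the law proportional to $\phi(G_{F',\nu})\gamma$. Theorem~\ref{thm:limit}~b) and the uniform integrability of $u_\nu^2$ and $\ell_\nu$ give
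\[
\lim\TV(Q_\nu,P_\nu)=\TV(q\PP,U^2\PP)<\rho,\qquad\lim\KL(Q_\nu\|N_\nu)=\KL(q\PP\|e^\Lambda\PP).
\]
This proves \eqref{transfer}. The choice $\ell_\nu=0$, $q=(1-\rho)U^2+\rho$ and convexity yield $D^*\le(1-\rho)A$, and thus
\begin{equation}\label{first}
(1+\rho)D^*\le A .
\end{equation}

\medskip
\noindent\emph{Step 3: The low levels.}
Choose laws $R_\nu$ and normal laws $N'_\nu$ with $\TV(R_\nu,P'_\nu)\le\rho$ and $\KL(R_\nu\|N'_\nu)\le D_\rho(P'_\nu)+1/\nu$. We construct an admissible sequence representing some $\Lambda$, a finite-dimensional random vector $S$ of which $\xi_F$ and $\Lambda$ are functions, and a law $\mu$, such that
\begin{equation}\label{low}
\KL(\mu\|\pi)\le D',\qquad\TV(\mu,\tau)\le\rho .
\end{equation}
Here $\pi$ and $\tau$ are the laws of $S$ under $e^\Lambda\PP$ and $U^2\PP$, respectively.

The vector $S$ will be represented by vectors $S_\nu$ of polynomials of degree at most $k$. By Theorem~\ref{thm:limit}~b) and uniform integrability, the law of $S_\nu$ under $P_\nu$ then converges to $\tau$. Each linear combination of the components of $S_\nu$ has degree at most $k$, and $\|P_\nu-P'_\nu\|_k\to0$. By the Cram\'er--Wold theorem, the law of $S_\nu$ under $P'_\nu$ converges to $\tau$ as well.

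Suppose first that $k\ge2$. Then $\|R_\nu-P_\nu\|_2\le\rho+1/\nu$, and Lemma~\ref{lem:overlap} shows that $\ell_\nu=\log(\mathrm dN'_\nu/\mathrm d\gamma)$ is admissible. Put $S_\nu=(G_{F,\nu},\ell_\nu)$ and $S=(\xi_F,\Lambda)$. The law of $S_\nu$ under $N'_\nu$ converges to $\pi$. Its laws under $R_\nu$ are thus tight, with a limit $\mu$, and \eqref{low} follows by lower semicontinuity.

Now let $k=1$, and put $S_\nu=G_{F,\nu}$ and $S=\xi_F$. The components of $S_\nu$ are linear forms whose Gram matrix tends to the identity, so we may take them to be orthonormal. There is a ball in $\R^F$ that contains $S_\nu$ with $R_\nu$-probability at least $(1-\rho)/2$. By \eqref{dv}, its probability under $N'_\nu$ is bounded away from zero. The laws of $S_\nu$ under $N'_\nu$ are normal, so this bounds their covariance matrices and then their means. Hence they converge to a possibly degenerate normal law $\pi$. As before, the laws under $R_\nu$ converge to some $\mu$ that satisfies \eqref{low}. Since $\tau$ is absolutely continuous, $\TV(\mu,\tau)<1$ and $\mu\ll\pi$, the law $\pi$ is nondegenerate. Let $e^\lambda$ be its density with respect to the standard normal law on $\R^F$. Then $\ell_\nu=\lambda(S_\nu)$ is admissible and represents $\Lambda=\lambda(S)$, and $\pi$ is indeed the law of $S$ under $e^\Lambda\PP$.

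\medskip
\noindent\emph{Step 4: Conclusion.}
Put $V=\E[U^2\mid S]$ and $W=U^2/V$, with $W=1$ on $\{V=0\}$. Since $\mu\ll\pi$, there is a function $M$ of $S$ such that $S$ has the law $\mu$ under $M\PP$. Define
\[
q=\min(M,V)\,W+(M-V)_+ .
\]
As $\E[W\mid S]=1$, we have $\E[q\mid S]=M$ and $\E|q-U^2|\le\E|M-V|\le2\rho$. Given $S$, the density $q/M$ is a mixture of $W$ and $1$, in which $W$ has the weight $\min(M,V)/M$. By convexity of $t\log t$, and because $\E[W\log W\mid S]\ge0$,
\[
\E\Big[q\log\frac qM\Big]\le\E\big[\min(M,V)\,W\log W\big]\le\E\Big[U^2\log\frac{U^2}{V}\Big]\le B+\eta .
\]
The last step uses \eqref{cond} and Jensen's inequality, $\xi_F$ being a function of $S$. Since $\Lambda$ is also a function of $S$, the chain rule and \eqref{low} give
\[
\KL(q\PP\|e^\Lambda\PP)=\KL(\mu\|\pi)+\E\Big[q\log\frac qM\Big]\le D'+B+\eta .
\]
By \eqref{transfer}, and since $\eta$ was arbitrary, $D^*\le D'+B$. Together with \eqref{first} and \eqref{AB}, this shows that
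\[
(k+1+\rho)D^*\le A+k(D'+B)\le E+kD',
\]
which contradicts \eqref{contra}.\hfill$\square$

\subsection*{Proof of Lemma \ref{lem:w}}

Let $\varphi$ be the standard normal density. Let $\beta$ be an even probability density supported in $[-1,1]$ with $\sqrt\beta$ smooth, and for $R>2$ put $b_R(x)=\frac12(\beta(x-R)+\beta(x+R))$. Fix even smooth functions $\chi_0,\chi_2,\ldots$, supported in $[-1,1]$, with $\int x^i\chi_j\dd x=\mathbf 1\{i=j\}$ for all even $i,j\le l$. The function $c_R=\sum_j\big(\int x^jb_R\dd x\big)\chi_j$ has the same moments as $b_R$ up to order $l$, and $c_R$ and $c_R'$ are $O(R^l)$. With $s=R^{-2l-1}$, put
\[
w=1+s\,(b_R-c_R)/\varphi .
\]
This function has the required moments, and $w\ge1/2$ for large $R$.

The interval $[-1,1]$ contributes $O(s^2R^{2l})=o(s)$ to $\omega$. Outside of it, $w=1+y$ with $y=sb_R/\varphi\ge0$. There we have $(w')^2/w\le4((\sqrt y)')^2$, so that
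\[
\omega\le2s\int\Big((\sqrt{b_R})'+\frac x2\sqrt{b_R}\Big)^2\dd x+o(s)=s\big(R^2/2+O(R)\big).
\]
Next, $w\log w-w+1$ is nonnegative everywhere, and it is at least $y\log y-y$ outside $[-1,1]$. Hence
\[
\kappa=\int(w\log w-w+1)\dd\gamma_1\ge s\int b_R\Big(\log\frac{sb_R}{\varphi}-1\Big)\dd x=s\big(R^2/2-O(R)\big).
\]
Since $\kappa\le\omega$ by the logarithmic Sobolev inequality and $sR^2\to0$, every large $R$ will do.\hfill$\square$

\subsection*{Proof of Proposition \ref{prop:random}}

Write $x=(x^{(1)},\ldots,x^{(k)})$ with $x^{(i)}\in\R^m$, and put
\[
\theta_i=\frac{x^{(i)}}{\|x^{(i)}\|},\qquad\Phi(x)=\theta_1\otimes\cdots\otimes\theta_k\in\R^p,\qquad p=m^k .
\]
Then $\|\Phi\|=1$ and $\int\Phi\Phi^\top\dd\gamma=\mathrm I_p/p$. The function $r(x,y)=\Phi(x)^\top\Phi(y)$ is a product of $k$ independent cosines under $\gamma\otimes\gamma$, so $\iint r^{2j}\le C/p^j$ for $j\le4$. For a standard normal vector $g\in\R^p$, put
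\[
G(x)=g^\top\Phi(x),\qquad w_g=w(G),\qquad\overline w_g=w_g-1,\qquad Z_g=\int w_g\dd\gamma,\qquad h_g=w_g/Z_g .
\]
The density $h_g$ is even and lies between two positive constants. For fixed $x$ and $y$, the variables $G(x)$ and $G(y)$ are standard normal with correlation $r(x,y)$. The Hermite coefficients of $w$ of orders $1$, $2$ and $3$ vanish, and $w\log w$ is even. Mehler's formula therefore gives
\begin{equation}\label{mehler}
\big|\E[\overline w_g(x)\overline w_g(y)]\big|\le Cr^4,\qquad\big|\mathrm{Cov}\big((w_g\log w_g)(x),(w_g\log w_g)(y)\big)\big|\le Cr^2 .
\end{equation}
Thus $Z_g$ has mean $1$ and variance at most $C/p^2$, and $\int w_g\log w_g\dd\gamma$ has mean $\kappa$ and variance at most $C/p$. The kernel $K(x,y)=\operatorname{tr}\big((xx^\top-\mathrm I)(yy^\top-\mathrm I)\big)$ satisfies $\iint K^2=2km(km+1)$. By \eqref{mehler} and the Cauchy--Schwarz inequality, the matrix $\Gamma_g=\int(xx^\top-\mathrm I)w_g\dd\gamma$ obeys
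\[
\E\|\Gamma_g\|_{\mathrm F}^2\le C\iint|K|\,r^4\le Cm/p^2\le C/m .
\]

For fixed $x$, we have $G(x)=\theta_i^\top v_i$, where the contraction $v_i$ of $g$ with the other $k-1$ unit vectors is standard normal in $\R^m$. The gradient of $G$ with respect to $x^{(i)}$ is $(\mathrm I_m-\theta_i\theta_i^\top)v_i/\|x^{(i)}\|$. It is independent of $G(x)$, and its expected squared norm is $(m-1)/\|x^{(i)}\|^2$. Since $\int\|x^{(i)}\|^{-2}\dd\gamma=1/(m-2)$ for $m\ge3$,
\[
\omega_g:=2\int\|\nabla\sqrt{w_g}\|^2\dd\gamma\qquad\text{satisfies}\qquad\E\,\omega_g=k\omega\,\frac{m-1}{m-2}.
\]
(The bounded function $\sqrt{w_g}$ is smooth outside finitely many subspaces of codimension $m$, so it belongs to $W^{1,2}(\gamma)$.) Let $\mathcal A$ be the set of all $g$ for which
\[
|Z_g-1|\le p^{-1/2},\quad\Big|\int w_g\log w_g\dd\gamma-\kappa\Big|\le p^{-1/4},\quad\|\Gamma_g\|_{\mathrm F}\le m^{-1/4},\quad\omega_g\le(1+\eta/2)k\omega .
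\]
By Markov's inequality, the first three conditions hold with probability $1-o(1)$, and the last one with probability at least $\eta/(2+\eta)-o(1)$. So $\mathcal A$ has probability at least $\eta/4$ for large $m$. We let $h=h_g$, with $g$ conditioned on $\mathcal A$. This gives a).

To prove b), we use a second-order concentration argument of the kind found in \cite{BCG17}. For independent unconditioned $g,g'$, put $\Xi(g,g')=\int\overline w_g\overline w_{g'}\dd\gamma$. This is a smooth function on $\R^{2p}$ with $\E\,\Xi=0$. As $w,w',w''$ are bounded and $\int\Phi\Phi^\top\dd\gamma=\mathrm I_p/p$, its Hessian has operator norm at most $C/p$ everywhere. Thus $\|\nabla\Xi\|$ is Lipschitz with constant $C/p$. Moreover, $\nabla_g\Xi=\int w'(G)\overline w_{g'}\Phi\dd\gamma$, and similarly for $g'$. By \eqref{mehler},
\[
\E\|\nabla\Xi\|^2\le C\iint r^4\le C/p^2 .
\]
Gaussian concentration now yields a constant $c>0$ with $\E\exp(\pi^2c^2p^2\|\nabla\Xi\|^2/8)\le2$. The Maurey--Pisier inequality \cite[Theorem~2.2]{Pis86} states that $\E e^{t(\Xi-\E\Xi)}\le\E\exp(\pi^2t^2\|\nabla\Xi\|^2/8)$ for real $t$. Hence $\E e^{cp|\Xi|}\le4$, and
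\[
\E\big[e^{cp|\Xi|}\mid g,g'\in\mathcal A\big]\le64/\eta^2 .
\]
For $g,g'\in\mathcal A$ we have $Z_g,Z_{g'}\ge1/2$, and so
\[
\int h_gh_{g'}\dd\gamma=1+\frac{\Xi-(Z_g-1)(Z_{g'}-1)}{Z_gZ_{g'}}\le\exp\big(4|\Xi|+4/p\big).
\]
If $4n\le cp$, Jensen's inequality gives $\E\big(\int hh'\dd\gamma\big)^n\le e^{4n/p}(64/\eta^2)^{4n/(cp)}$, which is b).\hfill$\square$

\subsection*{Proof of Lemma \ref{lem:trim}}

Let $\TV(P,Q)\le\rho$ and $N=e^\ell\gamma\in\mathcal N_d$. We have to show that $\KL(Q\|N)\ge D(P)-C\sqrt\rho$, and so we may assume that $\KL(Q\|N)\le D(P)\le\log M$. Lemma~\ref{lem:overlap} then gives $\|\ell\|_{L^2(\gamma)}\le C$. Hence $\phi=\log(\mathrm dP/\mathrm dN)$ satisfies $\int\phi^2\dd P\le C$. Put $\phi_K=\max(-K,\min(\phi,K))$ for $K>0$. Then $\int e^{\phi_K}\dd N\le1+e^{-K}$ and $\int\phi_K\dd P\ge\KL(P\|N)-C/K$. By \eqref{dv},
\[
\KL(Q\|N)\ge\int\phi_K\dd P-2K\rho-e^{-K}\ge D(P)-C/K-2K\rho-e^{-K}.
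\]
Take $K=\rho^{-1/2}$.\hfill$\square$

\end{document}
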